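\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\poly}{\lambda^{O(1)}}

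\begin{document}
\title[Convergence rates for linear-control normalizing flows]
{Convergence rates for the recovery of optimal transport maps by linear-control neural ODE\lowercase{s}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scagliotti and Farinelli proposed to recover the $W_2$-optimal transport map between $\mu$ and $\nu$ by fitting the flow of a linear-control system to an optimal coupling of approximations $\mu_N,\nu_N$, and they proved a $\Gamma$-convergence theorem for a fixed regularization parameter $\beta$. We prove a non-asymptotic error estimate for the same method, in which $\beta$ may tend to zero. It holds in every dimension $n\geq2$ when the controlled fields include the affine ones and one fixed neuron, with an arbitrary non-affine Lipschitz activation. The source needs an $L^q$ density, $q>1$, and finite moments, and no regularity is required of the target. If $W_2(\mu_N,\mu)$ is below a fixed power of $\beta$, then every optimal control has norm $O(\log\frac1\beta)$, and its flow is within $O(\sqrt\beta\log\frac1\beta)$ in $L^2_\mu$ of the optimal map from $\mu$ to $\nu_N$. The first bound is sharp, and the second is sharp up to a factor $(\log\frac1\beta)^{1/2}$. Inexact couplings and time discretization are allowed. For H\"older continuous optimal maps and a fitting cost of high enough power, the trained flows converge uniformly.
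\vspace{12pt}

\noindent\textbf{Keywords:} Optimal transport, Optimal control, Linear-control neural ODEs, Convergence rates.

\noindent\textbf{Mathematics Subject Classification:} 34H05, 49Q22, 41A25, 49J45.
\end{abstract}

\maketitle

\section*{Introduction}
\renewcommand{\theequation}{I.\arabic{equation}}

The subject of this paper is the accuracy with which an optimal transport map can be learned by a linear-control system
\begin{equation}\label{eq:sys}
\dot x(t)=F(x(t))u(t)=\sum_{i=1}^kF_i(x(t))u_i(t),\qquad t\in[0,1].
\end{equation}
The fields $F_1,\ldots,F_k$ on $\R^n$ are fixed, the control $u\in\U:=L^2([0,1],\R^k)$ is a function of time alone, and $\Phi_u$ denotes the time-one flow. Let $T$ be the $W_2$-optimal map from an absolutely continuous measure $\mu$ to a measure $\nu$, and let $\gamma_N$ be an optimal coupling of two approximations $\mu_N,\nu_N$. Scagliotti and Farinelli \cite{SF} estimate $T$ by $\Phi_{\hat u}$, where $\hat u$ minimizes
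\begin{equation}\label{eq:intro_F}
\F^{N,\beta}(u):=\int_{\R^n\times\R^n}|\Phi_u(x)-y|^2\,d\gamma_N(x,y)+\frac\beta2\|u\|_{L^2}^2 .
\end{equation}
Their main result \cite[Theorem~3.6]{SF} concerns measures supported in a common compact set. It says that, for \emph{fixed} $\beta>0$ and as $\mu_N,\nu_N$ converge weakly to $\mu,\nu$, these functionals $\Gamma$-converge to
\begin{equation}\label{eq:intro_Finf}
\F^{\infty,\beta}(u):=\|\Phi_u-T\|_{L^2_\mu}^2+\frac\beta2\|u\|_{L^2}^2 ,
\end{equation}
and that minimizers accumulate at minimizers. The map $T$ is reached through a second limit $\beta\to0$. This limit is justified in \cite{SF} for smooth positive densities on smooth uniformly convex domains, by the controllability theorem of Agrachev and Sarychev \cite{AS2}. The outcome is the asymptotic estimate \cite[Remark~8]{SF}
\begin{equation}\label{eq:intro_SF}
W_2(\Phi_{\hat u\,\#}\mu,\nu)\leq L_\beta W_2(\mu_N,\mu)+2\sqrt{\kappa(\beta)}+W_2(\nu_N,\nu),\qquad N\gg1 .
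\end{equation}
Here $\kappa(\beta)$ is the supremum of $\|\Phi_u-T\|^2_{L^2_\mu}$ over the minimizers of $\F^{\infty,\beta}$. No rate is given for $\kappa(\beta)\to0$, the threshold on $N$ is not quantified, and the proof gives $L_\beta=\exp(C/\sqrt\beta)$. Hence the first term is small only if $\mu_N$ has exponentially many atoms.

We replace these two successive limits by one estimate. Suppose that $n\geq2$ and that the span of $F_1,\ldots,F_k$ contains the affine fields and $\sigma(x_1)e_1$, where $\sigma$ is any non-affine Lipschitz function. Suppose that $\mu$ has a density in $L^q$, $q>1$, and finite moments; it may be Gaussian, for instance. Let $\nu_N$ be any measure on the ball of radius $1/\beta$, and let $T_N$ be the optimal map from $\mu$ to $\nu_N$. Our main result, Theorem~\ref{thm:main}, provides constants $A,C$, depending only on $F$ and $\mu$, such that $W_2(\mu_N,\mu)\leq\beta^A$ implies
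\begin{equation}\label{eq:intro_main}
\|\hat u\|_{L^2}\leq C\log\tfrac1\beta,\qquad
\|\Phi_{\hat u}-T_N\|_{L^2_\mu}\leq C\sqrt\beta\,\log\tfrac1\beta
\end{equation}
for every minimizer of \eqref{eq:intro_F}. In particular, for every $\nu$ with finite second moment, \eqref{eq:intro_SF} becomes
\begin{equation*}
W_2(\Phi_{\hat u\,\#}\mu,\nu)\leq W_2(\nu_N,\nu)+C\sqrt\beta\,\log\tfrac1\beta .
\end{equation*}
The rate in $\beta$ depends neither on the dimension nor on the regularity of $T$, which may be discontinuous, and polynomially many atoms in $\mu_N$ suffice. The theorem also covers nearly optimal couplings and Euler discretizations of polynomial depth. It gives $\min\F^{\infty,\beta}=O(\beta\log^2\frac1\beta)$, and no system of Lipschitz fields does better (Proposition~\ref{prop:lower}). As noted in \cite[Remark~7]{SF}, the method comes with no guarantee in the uniform norm. We obtain one, for H\"older continuous $T$, by raising the exponent $2$ of the fitting cost (Theorem~\ref{thm:unif}).

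These rates use the structure of the fields described above, which can be met by adding finitely many smooth fields to any given system. For the general systems of \cite{AS2,SF} we prove less, namely convergence to $T$ in a joint limit, without a rate and without any regularity of the measures beyond absolute continuity of $\mu$ (Proposition~\ref{prop:joint}).

The main ingredient is Theorem~\ref{thm:mono}: a strongly monotone Lipschitz map whose constants are bounded by $\lambda$ can be approximated within $1/\lambda$ by a control of norm $O(\log\lambda)$. Comparison with such a control forces the minimizers of \eqref{eq:intro_F} to have logarithmic norm. Their flows then have polynomial Lipschitz constants, and cannot oscillate between the atoms of $\mu_N$.

The qualitative approximation of diffeomorphisms by affine fields and one nonlinear field is due to Duan and Cai \cite{DC} for the ReLU, and to Cai and Duan \cite{CD} for more general nonlinearities. Related universality results for affine-invariant families are in \cite{CLLS1,ACZL}, and the variational approach of \cite{SF} originates in \cite{S}. Cheng, Li, Lin and Shen \cite{CLLS2} identify the time needed to approximate a diffeomorphism to arbitrary accuracy with a sub-Finsler distance. For the discontinuous maps considered here that time is infinite, and what matters is its growth with the accuracy. Explicit normalizing flows with trainable inner weights are constructed in \cite{RBZ,GRB}, and smooth optimal maps are realized exactly in \cite{CV} with state-dependent controls. On the statistical side, the map $T_N$ is the plug-in estimator studied in \cite{MBNW}. Kim, Kong and Kim \cite{KKK} obtain nearly minimax rates for Lipschitz optimal maps by barycentric regression with deep networks. For the distance between $T_N$ and $T$ we rely on the ideas of \cite{G,LN,M,Fo,WW}, and we claim no new stability estimate.

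Several devices in our construction have a history. Making a translation cheap by conjugating it with a dilation is the exponential distortion of solvable groups \cite{Gr}. Compressing a coordinate before a nonlinear operation and expanding it afterwards is used in \cite{KL,KMR}. The factorization into maps that change one coordinate is used in \cite{T}, and the encoding of grid cells along one axis goes back to Kolmogorov \cite{K}.

Section~\ref{sec:prel} fixes the notation and collects preliminary estimates, which are proved in Appendix~\ref{app:prel}.\\
Section~\ref{sec:appr} constructs the controls of logarithmic norm (Theorem~\ref{thm:mono} and Corollary~\ref{cor:appr}).\\
Section~\ref{sec:rates} studies the minimizers. It contains the main result (Theorem~\ref{thm:main}), its optimality, and the uniform estimate.

\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Preliminaries and notation}\label{sec:prel}

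We write $e_1,\ldots,e_n$ for the canonical basis of $\R^n$ and $B_r$ for the closed ball of radius $r$ centered at the origin. We fix a smooth probability density $\zeta$ supported in $B_1$, and we set $\zeta_\eta:=\eta^{-n}\zeta(\cdot/\eta)$. For a random vector $Z$, $\|Z\|_p:=(\E|Z|^p)^{1/p}$. The constants $c,C>0$ may change from line to line.

\subsection{Preliminaries on optimal transport}
For $\mu,\nu\in\Prob_2(\R^n)$, let $\Adm(\mu,\nu)$ be the set of their couplings. The lack of optimality of $\gamma\in\Adm(\mu,\nu)$ is measured by
\begin{align*}
\gap(\gamma)&:=\frac12\int|x-y|^2\,d\gamma-\frac12W_2^2(\mu,\nu)\\
&\phantom{:}=\max_{\gamma'\in\Adm(\mu,\nu)}\int\langle x,y\rangle\,d\gamma'-\int\langle x,y\rangle\,d\gamma .
\end{align*}
Throughout the paper $\mu\in\Prob_2(\R^n)$ has a density $\rho_\mu$. By Brenier's theorem \cite{B,V}, the only optimal coupling is $(\Id,T)_\#\mu$, where $T=\nabla\varphi$ with $\varphi$ convex. If $\nu\in\Prob(B_r)$, we can and do take $\varphi$ finite and $r$-Lipschitz on $\R^n$. Then $T$ is defined almost everywhere on $\R^n$, and $|T|\leq r$. Denoting by $\varphi^*$ the Legendre transform, the function
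\begin{equation}\label{eq:fenchel}
\mathcal D(x,y):=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\geq0
\end{equation}
satisfies $\int\mathcal D\,d\gamma=\gap(\gamma)$ for every $\gamma\in\Adm(\mu,\nu)$.

We attach to $\mu$ the sets $G_R:=\{x\in B_R:\rho_\mu(x)\leq R\}$ and the nondecreasing modulus
\begin{equation*}
\Xi(t):=\min\Big\{1,\ \inf_{R\geq1}\big[R^nt+\mu(\R^n\setminus G_R)\big]\Big\},\qquad t\geq0,
\end{equation*}
which tends to $0$ as $t\to0$. Estimates of the following kind are known, with sharp exponents \cite{M,Fo,WW}. Appendix~\ref{app:prel} contains a proof of the form that we use.

\begin{lemma}\label{lem:OT}
Let $r\geq1$ and $\nu\in\Prob(B_r)$, and let $T$ be the optimal map from $\mu$ to $\nu$. The following statements hold with $C$ depending only on $n$.
\begin{itemize}
\item[(a)] $\|T*\zeta_\eta-T\|_{L^2_\mu}^2\leq Cr^2\,\Xi(\eta)$ for every $\eta>0$.
\item[(b)] $\int|y-T(x)|^2\,d\gamma\leq Cr^2\,\Xi\big(\sqrt{\gap(\gamma)}\big)$ for every $\gamma\in\Adm(\mu,\nu)$.
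\item[(c)] Let $T'$ be the optimal map from $\mu$ to $\nu'\in\Prob_2(\R^n)$, let $\Delta:=W_2(\nu,\nu')$ and $m:=\|\Id\|_{L^2_\mu}$. Then $\|T'-T\|_{L^2_\mu}\leq\Delta+Cr\,\Xi\big(\sqrt{2m\Delta}\big)^{1/2}$.
\end{itemize}
\end{lemma}

\subsection{Preliminaries on linear-control systems}
The fields in \eqref{eq:sys} are always globally Lipschitz. We fix $L\geq1$ such that
\begin{equation}\label{eq:L}
|F(x)v|\leq L(1+|x|)|v|,\qquad |(F(x)-F(z))v|\leq L|x-z||v|
\end{equation}
for all $x,z\in\R^n$ and $v\in\R^k$, and we abbreviate $\|u\|:=\|u\|_{L^2}$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
1+|\Phi_u(x)|\leq e^{L\|u\|}(1+|x|),\qquad \Lip(\Phi_u)\leq e^{L\|u\|}.
\end{equation}

A map is a \emph{flow of cost at most $R$} if it equals $\Phi_u$ for some $u$ with $\|u\|\leq R$. Costs add under composition. Indeed, given $u,u'\neq0$, rescale $u$ to $[0,t]$ and $u'$ to $[t,1]$, where $t=\|u\|/(\|u\|+\|u'\|)$. The resulting control generates $\Phi_{u'}\circ\Phi_u$, and its squared norm is $\|u\|^2/t+\|u'\|^2/(1-t)=(\|u\|+\|u'\|)^2$.

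For an integer $M\geq1$, let $I_l:=[\frac{l-1}M,\frac lM]$. The explicit Euler scheme defines the map $\Phi_u^M(x):=z_M$, where
\begin{equation*}
z_0=x,\qquad z_l=z_{l-1}+F(z_{l-1})\int_{I_l}u(t)\,dt,\qquad l=1,\ldots,M .
\end{equation*}
This is a residual network with $M$ layers. We also set $\Phi_u^\infty:=\Phi_u$.

\begin{lemma}\label{lem:euler}
For all $u,x,M$ we have $|\Phi_u^M(x)-\Phi_u(x)|\leq M^{-1}e^{3L\|u\|}(1+|x|)$. This remains true if another norm on $\R^k$ is used both in \eqref{eq:L} and in the definition of $\|u\|$.
\end{lemma}

\section{Approximability with controls of logarithmic norm}\label{sec:appr}

The following hypothesis is in force throughout this section.

\begin{assumption}\label{ass:F}
We have $n\geq2$. The linear span of $F_1,\ldots,F_k$ contains every affine vector field and the field $x\mapsto\sigma(x_1)e_1$, where $\sigma:\R\to\R$ is Lipschitz and not affine.
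\end{assumption}

\begin{remark}
Assumption~\ref{ass:F} can be met with $k=n^2+n+1$. It holds for the neural ODE $\dot x=W(t)\sigma(x)+A(t)x+b(t)$, where $\sigma$ acts componentwise and is, for example, $\tanh$, $\sin$, the softplus or the ReLU. The system used in the experiment of \cite[Section~4]{SF} already contains the affine fields, so it satisfies the assumption after one field is added. If $\sigma$ were affine, the fields listed in the assumption would generate only affine maps.
\end{remark}

\begin{theorem}\label{thm:mono}
There exists $C$, depending only on $F$, with the following property. Let $\lambda\geq2$, and let $S:\R^n\to\R^n$ satisfy
\begin{equation}\label{eq:mono}
|S(0)|\leq\lambda,\qquad\Lip(S)\leq\lambda,\qquad\langle S(x)-S(z),x-z\rangle\geq\lambda^{-1}|x-z|^2
\end{equation}
for all $x,z\in\R^n$. Then there exists $u\in\U$ such that
\begin{equation*}
\|u\|\leq C\log\lambda,\qquad\sup_{B_\lambda}|\Phi_u-S|\leq1/\lambda .
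\end{equation*}
\end{theorem}

Cutting an isotopy from $\Id$ to $S$ into many small steps would be too expensive. We approximate $S$ instead by a composition of a \emph{bounded} number of elementary maps, each of polynomial complexity and logarithmic cost.

We first normalize $\sigma$. Choose a smooth probability density $\varrho$ supported in $[-1,1]$ such that $v:=\sigma*\varrho$ is not affine. The functions $v'$ and $v''$ are bounded on $\R$, and $v''$ does not vanish on some interval $I=[s_-,s_+]$. Changing the sign of $\sigma$, or adding an affine function to it, does not affect Assumption~\ref{ass:F}. Hence we may suppose that
\begin{equation}\label{eq:v}
v''\geq c>0\ \text{ on }I,\qquad v(s_-)=v(s_+)=0 .
\end{equation}
In particular $v'(s_-)<0<v'(s_+)$.

\subsection{Cheap families of maps}
The symbol $\poly$ stands for a quantity bounded by $\lambda^a$, with $a$ depending only on $F$. Since $\lambda\geq2$, it absorbs constants.

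\begin{defn}
Let $\mathscr C=(\mathscr C_\lambda)_{\lambda\geq2}$ be an increasing family of sets of maps $\R^n\to\R^n$. We call it \emph{cheap} if there exists $C$ such that, for every $\lambda\geq2$ and every $f\in\mathscr C_\lambda$, some flow $\Phi$ of cost at most $C\log\lambda$ satisfies $\sup_{B_\lambda}|\Phi-f|\leq1/\lambda$.
\end{defn}

\begin{lemma}\label{lem:calc}
Let $\mathscr C$ and $\mathscr D$ be increasing families, with $\mathscr C$ cheap.
\begin{itemize}
\item[(a)] If $\mathscr D$ is cheap, so is the family of maps $f\circ g$ with $f\in\mathscr C_\lambda$ and $g\in\mathscr D_\lambda$.
\item[(b)] Suppose that there exists $a\geq1$ such that, for every $\lambda$, each $f\in\mathscr D_\lambda$ is within $1/\lambda$ on $B_\lambda$ of an element of $\mathscr C_{\lambda^a}$. Then $\mathscr D$ is cheap.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Applying \eqref{eq:gronwall} to a flow that approximates $g$, we find $a\geq2$, independent of $g$ and $\lambda$, such that $g(B_\lambda)\subset B_{\lambda^a}$. Let $\Phi$ be a flow that approximates $f$ as an element of $\mathscr C_{\lambda^a}$. By \eqref{eq:gronwall}, $\Lip(\Phi)\leq\lambda^b$ for a constant $b$. Let $\Psi$ be a flow that approximates $g$ as an element of $\mathscr D_{\lambda^{b+2}}$. Then $\Phi\circ\Psi$ has cost at most $C\log\lambda$, and on $B_\lambda$
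\begin{equation*}
|\Phi\circ\Psi-f\circ g|\leq\lambda^b|\Psi-g|+|(\Phi-f)\circ g|\leq2\lambda^{-2}\leq1/\lambda .
\end{equation*}
(b) Regard $f$ as an element of $\mathscr D_{\lambda^2}$. On $B_\lambda$ it is within $\lambda^{-2}$ of an element of $\mathscr C_{\lambda^{2a}}$, hence within $2\lambda^{-2}$ of a flow of cost at most $2aC\log\lambda$.
\end{proof}

We shall mostly use Lemma~\ref{lem:calc} as follows. We approximate $f\in\mathscr D_\lambda$ on $B_\lambda$, with error $\eta\poly$, by a composition of boundedly many maps from cheap families, taken at the level $(\lambda/\eta)^{O(1)}$. Choosing $\eta=\lambda^{-a}$ with $a$ large then shows that $\mathscr D$ is cheap.

\begin{lemma}\label{lem:aff}
If $\det A>0$ and $\|A\|,\|A^{-1}\|,|b|\leq\lambda$, then $x\mapsto Ax+b$ is a flow of cost at most $C\log\lambda$.
\end{lemma}

\begin{proof}
The time-one flow of the field $x\mapsto Xx+w$ has cost at most $C(\|X\|+|w|)$. By the polar decomposition, $A=e^Xe^Y$ with $X$ skew-symmetric, $\|X\|\leq\pi$, and $Y$ symmetric, $\|Y\|\leq\log\lambda$. The translation by $b$ is $x\mapsto\lambda(x/\lambda+b/\lambda)$, a composition of two dilations and a translation of length at most $1$.
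\end{proof}

In particular, cheapness is preserved by conjugation with signed permutation matrices of determinant $1$. The families in Lemmas~\ref{lem:shear}--\ref{lem:fiber} are invariant under sign changes of the coordinates. It is therefore enough to prove each of these lemmas for one choice of the indices.

The next lemma is the key to handling an arbitrary activation. It shows that the bias of the neuron can travel a polynomial distance at logarithmic cost, because a second coordinate can serve as a lever.

\begin{lemma}\label{lem:free}
Let $\mathscr T_\lambda$ be the set of finite compositions of flows of the fields
\begin{equation*}
x_1e_1,\qquad\sigma(x_1)e_1,\qquad x_1e_2,\qquad e_1,
\end{equation*}
in which the absolute values of the times add up to at most $\log\lambda$ for the first three fields together, and to at most $\lambda$ for $e_1$. Then $\mathscr T$ is cheap.
\end{lemma}

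\begin{proof}
A map $f\in\mathscr T_\lambda$ is the time-one flow of $\dot x=Y_t(x)+b(t)e_1$. Here $Y_t$ is a combination of the first three fields with coefficient vector $\alpha(t)$, and $\|\alpha\|_{L^1}\leq\log\lambda$, $\|b\|_{L^1}\leq\lambda$. By Gr\"onwall's inequality, the trajectories starting in $B_\lambda$ are bounded by $\poly$.

Let $0<\eta\leq1/\lambda$, and replace the field $e_1$ by $\eta x_2e_1$ in every factor of $f$. This gives a flow $f_\eta$ of cost at most $C(\log\lambda+\eta\lambda)\leq C\log\lambda$. Let $\tau$ be the translation by $\eta^{-1}e_2$. Since $Y_t$ depends only on $x_1$, the map $\tau^{-1}\circ f_\eta\circ\tau$ is the time-one flow of
\begin{equation*}
\dot z=Y_t(z)+b(t)(1+\eta z_2)e_1 .
\end{equation*}
If $x(0)=z(0)\in B_\lambda$, then $d:=|z-x|$ satisfies $\dot d\leq(C|\alpha|+\eta|b|)d+\eta|b||x_2|$, so that $d(1)\leq\eta\poly$. We choose $\eta=\lambda^{-a}$ with $a$ large. By Lemma~\ref{lem:aff}, the maps $\tau^{\pm1}$ then have cost at most $Ca\log\lambda$.
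\end{proof}

\subsection{Shears}
We need the universal approximation theorem for non-polynomial activations \cite{LLPS} with polynomial bounds on all the parameters. The proof is in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
Let $h:\R\to\R$ satisfy $|h(0)|,\Lip(h)\leq\lambda$. Then $h$ is within $1/\lambda$ on $[-\lambda,\lambda]$ of a function $s\mapsto c_0+\sum_{l=1}^Jc_l\,\sigma(a_ls+b_l)$ for which $J$, $|c_0|$, $|c_l|$, $|a_l|$, $1/|a_l|$ and $|b_l|$ are all bounded by $\poly$.
\end{lemma}

\begin{lemma}\label{lem:shear}
The shears $x\mapsto x+h(x_i)e_j$, with $i\neq j$ and $|h(0)|,\Lip(h)\leq\lambda$, form a cheap family.
\end{lemma}

\begin{proof}
Take $i=1$ and $j=2$. Composing such shears adds the functions $h$. A constant $h$ gives a translation, and conjugation by $\mathrm{diag}(-1,-1,1,\ldots,1)$ turns $h(s)$ into $-h(-s)$. By Lemmas~\ref{lem:net} and~\ref{lem:calc}, it is thus enough to treat
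\begin{equation*}
h=\sum_{l=1}^Jc_l\,\sigma\circ\ell_l,\qquad\ell_l(s)=a_ls+b_l,
\end{equation*}
where $1/\lambda\leq a_1\leq\ldots\leq a_J\leq\lambda$ and $J,|b_l|,|c_l|\leq\lambda$.

Let $0<\eta\leq\lambda^{-5}$, and let $g_t$ be the flow of $\dot s=\sigma(s)$ on $\R$. The $l$-th \emph{block} consists of the four successive moves
\begin{equation*}
x_1\mapsto g_\eta(x_1),\quad x_2\mapsto x_2+\eta c_lx_1,\quad x_1\mapsto g_{-\eta}(x_1),\quad x_2\mapsto x_2-\eta c_lx_1 .
\end{equation*}
It leaves $x_1$ unchanged and adds $\eta c_l(g_\eta(x_1)-x_1)$ to $x_2$. Set $\ell_0:=\Id$. For $l=1,\ldots,J$, apply $\ell_l\circ\ell_{l-1}^{-1}$ to the first coordinate and then run the $l$-th block. At the end, apply $\ell_J^{-1}$ to the first coordinate.

Each of these affine moves consists of one dilation and two translations. The translations take total time at most $2\lambda^2$. Since the slopes are ordered, the dilations take total time
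\begin{equation*}
|\log a_1|+\log(a_J/a_1)+|\log a_J|\leq4\log\lambda .
\end{equation*}
The blocks take total time at most $2\eta\lambda(1+\lambda)\leq\log\lambda$. So the whole composition belongs to $\mathscr T_{\lambda^5}$. If we precede it by $x_2\mapsto\eta^2x_2$ and follow it by $x_2\mapsto\eta^{-2}x_2$, we obtain the shear associated with
\begin{equation*}
h_\eta:=\sum_{l=1}^Jc_l\,\frac{g_\eta\circ\ell_l-\ell_l}{\eta}.
\end{equation*}
Since $|g_\eta(s)-s-\eta\sigma(s)|\leq C\eta^2(1+|s|)$, we have $|h_\eta-h|\leq\eta\poly$ on $[-\lambda,\lambda]$. Lemmas~\ref{lem:calc}--\ref{lem:free} conclude the proof.
\end{proof}

\subsection{Maps that change one coordinate}
Shears and affine maps have constant Jacobian. We now use the neuron a second time, to produce variable Jacobians.

\begin{lemma}\label{lem:mult}
The maps that multiply $x_j$ by $m(x_i)$ and fix the other coordinates, with $i\neq j$, $1/\lambda\leq m\leq\lambda$ and $\Lip(m)\leq\lambda$, form a cheap family.
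\end{lemma}

\begin{proof}
Let $\psi_t$ be the flow of $\dot s=v(s)$ on $\R$, where $v=\sigma*\varrho$.

\noindent\textbf{Step 1.} We show that the maps that replace $x_1$ by $\psi_t(x_1)$, with $0\leq t\leq\log\lambda$, form a cheap family. Split $[-1,1]$ into $J$ intervals of $\varrho$-mass $1/J$, and pick a point $b_l$ in each. Then $v_J:=J^{-1}\sum_l\sigma(\cdot-b_l)$ satisfies $|v_J-v|\leq2\Lip(\sigma)/J$, so its time-$t$ flow is within $\poly/J$ of $\psi_t$.

Consider the linear-control system on $\R$ with the $J$ fields $\sigma(\cdot-b_l)$, and put the $\ell^1$-norm on $\R^J$, so that the constant in \eqref{eq:L} does not depend on $J$. Take $M=J$. The constant control $(t/J,\ldots,t/J)$ has the same Euler map as a control that takes each of the values $te_1,\ldots,te_J$ on a fraction $1/J$ of every time step. Both have norm $t$. By Lemma~\ref{lem:euler}, $\psi_t$ is therefore within $\poly/J$ on $[-\lambda,\lambda]$ of a composition of $J^2$ flows of the fields $\sigma(\cdot-b_l)$, each for time $t/J^2$. Each factor is a flow of $\sigma$ conjugated by a translation of length at most $1$. Acting on $x_1$, the composition thus belongs to $\mathscr T_{\max\{\lambda,2J^2\}}$. We conclude by Lemmas~\ref{lem:free} and~\ref{lem:calc}, with $J=\lceil\lambda^a\rceil$ and $a$ large.

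\noindent\textbf{Step 2.} Take $j=1$ and $i=2$. Let $t=C_0\log\lambda$, with $C_0$ so large that $t\geq1$, $tv'(s_-)\leq-\log\lambda$ and $tv'(s_+)\geq\log\lambda$. Set
\begin{equation*}
\chi(s):=\log\psi_t'(s)=\int_0^tv'(\psi_r(s))\,dr,\quad\text{so that}\quad\chi'(s)=\int_0^tv''(\psi_r(s))\,\psi_r'(s)\,dr .
\end{equation*}
These formulas give $|\psi_t'|,|\psi_t''|\leq\poly$ on $\R$. By \eqref{eq:v}, the flow preserves $I$, we have $\chi(s_\pm)=tv'(s_\pm)$, and $\chi'\geq ce^{-\Lip(\sigma)}$ on $I$. Hence $g:=(\chi|_I)^{-1}\circ\log m$ is a well-defined $C\lambda^2$-Lipschitz function from $\R$ to $I$, and $\psi_t'\circ g=m$. The map that replaces $x_1$ by
\begin{equation*}
\frac{\psi_t\big(g(x_2)+\eta x_1\big)-\psi_t\big(g(x_2)\big)}{\eta}
\end{equation*}
is a composition of two linear maps, two shears and one map from Step~1. On $B_\lambda$ the displayed quantity is within $\eta\poly$ of $m(x_2)x_1$, and Lemma~\ref{lem:calc} applies.
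\end{proof}

\begin{lemma}\label{lem:one}
The maps that replace $x_j$ by $\psi(x_j)$ and fix the other coordinates, where $\psi$ is Lipschitz, $|\psi(0)|\leq\lambda$ and $1/\lambda\leq\psi'\leq\lambda$ a.e., form a cheap family.
\end{lemma}

\begin{proof}
Mollifying $\psi$ at scale $\lambda^{-2}$ and using Lemma~\ref{lem:calc}(b), we may assume in addition that $\psi$ is smooth and $|\psi''|\leq\lambda$. Take $j=2$, and perform the successive moves
\begin{gather*}
x_1\mapsto\eta\psi'(x_2)x_1,\qquad x_1\mapsto x_1+\psi(x_2),\\
x_2\mapsto x_2-\psi^{-1}(x_1),\qquad(x_1,x_2)\mapsto(-x_2/\eta,x_1).
\end{gather*}
They are covered by Lemmas~\ref{lem:mult}, \ref{lem:shear} and~\ref{lem:aff}. With $z:=\psi(x_2)+\eta\psi'(x_2)x_1$, their composition sends $(x_1,x_2)$ to $\big((\psi^{-1}(z)-x_2)/\eta,\,z\big)$. Since $|(\psi^{-1})''|\leq\lambda^4$, on $B_\lambda$ this is within $\eta\poly$ of $(x_1,\psi(x_2))$.
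\end{proof}

\begin{lemma}\label{lem:fiber}
Consider the functions $\phi:\R^n\to\R$ such that $|\phi(0)|,\Lip(\phi)\leq\lambda$ and $\phi(x+se_j)-\phi(x)\geq s/\lambda$ for all $x\in\R^n$, $s\geq0$. The maps that replace $x_j$ by $\phi(x)$ and fix the other coordinates form a cheap family.
\end{lemma}

\begin{proof}
Take $j=n$, write $x=(\xi,y)\in\R^{n-1}\times\R$, and let $Q:=[-\lambda,\lambda]^{n-1}$. We embed a translate of each map $\phi(\xi,\cdot)$ in a one-parameter group, store the groups attached to a fine grid in a single function of $y$, and glue them by a partition of unity in the time parameter.

\noindent\textbf{Step 1.} The maps $y\mapsto y+D\prod_{i<n}\theta_i(\xi_i)$, with $0\leq\theta_i\leq1$ and $|D|,\Lip(\theta_i)\leq\lambda$, form a cheap family. Indeed, let $m(\xi):=\prod_{i<n}(\theta_i(\xi_i)+\eta)$ with $0<\eta\leq1$. Such a map is within $\eta\poly$ of $y\mapsto m(\xi)\big(y/m(\xi)+D\big)$, which is a composition of a translation and $2(n-1)$ maps from Lemma~\ref{lem:mult}.

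\noindent\textbf{Step 2.} Fix $D\leq\poly$ such that $\lambda+|\phi|\leq D/4$ on $Q\times[-\lambda,\lambda]$. For $\xi\in Q$, let $\psi_\xi:\R\to\R$ be the continuous function that is the identity outside $[D/2,3D/2]$, satisfies
\begin{equation*}
\psi_\xi(D+y)=D+\phi(\xi,y)\qquad\text{for }|y|\leq\lambda,
\end{equation*}
and is affine on the two remaining intervals. Its slopes on those intervals lie in $[1/2,3]$. Hence $1/\lambda\leq\psi_\xi'\leq2\lambda$ a.e. Moreover, $|\psi_\xi-\psi_{\xi'}|\leq\lambda|\xi-\xi'|$ and $|\psi_\xi^{-1}-\psi_{\xi'}^{-1}|\leq\lambda^2|\xi-\xi'|$ on $\R$. The maps
\begin{equation*}
P_\xi^t(y):=\psi_\xi\big(\psi_\xi^{-1}(y)+tD\big)
\end{equation*}
form a one-parameter group, and
\begin{equation}\label{eq:P}
\Lip(P_\xi^t)\leq2\lambda^2,\qquad|P_\xi^t-P_{\xi'}^t|\leq3\lambda^3|\xi-\xi'| .
\end{equation}
For $|y|\leq\lambda$ we have $P_\xi^1(y)=D+\phi(\xi,y)$, and $|P_\xi^t(y)|\leq3D/2$ for $t\in[0,1]$.

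\noindent\textbf{Step 3.} Let $J\in\NN$, $h:=2\lambda/J$ and $s_l:=-\lambda+lh$ for $l\in\mathbb Z$. Let $\theta_0$ be the continuous function equal to $1$ within distance $h/3$ of the nodes $s_l$ with $l$ even, equal to $0$ within distance $h/3$ of the other nodes, and affine in between. Put $\theta_1:=1-\theta_0$. For $c\in\{0,1\}$, let $k_c$ be the continuous function equal to $l$ within distance $2h/3$ of $s_l$, for each $l\equiv c\pmod 2$, and affine in between. These four functions are $3/h$-Lipschitz.

To each $\mathbf l\in\{0,\ldots,J\}^{n-1}$ we attach the node $\xi_{\mathbf l}:=(s_{l_1},\ldots,s_{l_{n-1}})$ and the height $y_{\mathbf l}:=6D\sum_i(J+1)^{i-1}l_i$. The heights are distinct multiples of $6D$. Define
\begin{equation*}
\psi(y_{\mathbf l}+y):=y_{\mathbf l}+\psi_{\xi_{\mathbf l}}(y)\qquad\text{for }|y|\leq3D,
\end{equation*}
and let $\psi$ be the identity elsewhere. Then $\psi$ is Lipschitz, $\psi(0)=0$ and $1/\lambda\leq\psi'\leq2\lambda$. For $\mathbf c\in\{0,1\}^{n-1}$ set
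\begin{gather*}
\Theta_{\mathbf c}(\xi):=\prod_{i<n}\theta_{c_i}(\xi_i),\qquad K_{\mathbf c}(\xi):=6D\sum_{i<n}(J+1)^{i-1}k_{c_i}(\xi_i),\\
\Gamma_{\mathbf c}(\xi,y):=\Big(\xi,\ \psi\big(\psi^{-1}(y+K_{\mathbf c}(\xi))+D\,\Theta_{\mathbf c}(\xi)\big)-K_{\mathbf c}(\xi)\Big).
\end{gather*}
The map $\Gamma_{\mathbf c}$ is a composition of $2(n-1)$ shears, two maps from Lemma~\ref{lem:one} and one map from Step~1, all at the level $(\lambda J)^{O(1)}$.

Let $\xi\in Q$ and $|y|\leq2D$. If $\Theta_{\mathbf c}(\xi)=0$, then $\Gamma_{\mathbf c}$ fixes $(\xi,y)$. Otherwise there is a node with $|\xi-\xi_{\mathbf l}|\leq\sqrt n\,h$ and $K_{\mathbf c}(\xi)=y_{\mathbf l}$. Since $|\psi_{\xi_{\mathbf l}}^{-1}(y)+D\Theta_{\mathbf c}(\xi)|\leq3D$, the last coordinate of $\Gamma_{\mathbf c}(\xi,y)$ is then $P_{\xi_{\mathbf l}}^{\Theta_{\mathbf c}(\xi)}(y)$. In both cases, by \eqref{eq:P}, that coordinate is within $3\sqrt n\,\lambda^3h$ of $P_\xi^{\Theta_{\mathbf c}(\xi)}(y)$.

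\noindent\textbf{Step 4.} Apply the $2^{n-1}$ maps $\Gamma_{\mathbf c}$, in any fixed order, to a point $(\xi,y)\in Q\times[-\lambda,\lambda]$. After $i$ of them, let $t_i\in[0,1]$ be the sum of the corresponding values $\Theta_{\mathbf c}(\xi)$, and let $d_i$ be the distance of the last coordinate from $P_\xi^{t_i}(y)$. We have $d_0=0$. As long as $d_{i-1}\leq D/2$, the last coordinate lies in $[-2D,2D]$, and Step~3 and \eqref{eq:P} give
\begin{equation*}
d_i\leq2\lambda^2d_{i-1}+3\sqrt n\,\lambda^3h .
\end{equation*}
Thus, if $J=\lceil\lambda^a\rceil$ with $a$ large, every $d_i$ is at most $1/\lambda$. Since $\sum_{\mathbf c}\Theta_{\mathbf c}=1$, the composition followed by the translation by $-De_n$ is within $1/\lambda$ of $(\xi,\phi(\xi,y))$ on $B_\lambda$. Lemma~\ref{lem:calc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $S^1,\ldots,S^n$ be the components of $S$, and put
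\begin{equation*}
S_j(x):=(S^1(x),\ldots,S^j(x),x_{j+1},\ldots,x_n),
\end{equation*}
so that $S_0=\Id$ and $S_n=S$. When $x_{j+1},\ldots,x_n$ are frozen, the first $j$ components define a Lipschitz and $\lambda^{-1}$-strongly monotone map of $\R^j$. This map is a bijection with $\lambda$-Lipschitz inverse, and it depends $\lambda$-Lipschitz continuously on the frozen variables. Hence $S_j$ is a bijection of $\R^n$, and $\Lip(S_j^{-1}),|S_j^{-1}(0)|\leq\poly$.

The map $S_j\circ S_{j-1}^{-1}$ changes only the $j$-th coordinate, which it replaces by $\phi:=S^j\circ S_{j-1}^{-1}$. Suppose that $S_{j-1}(z)=S_{j-1}(x)+se_j$ with $s>0$. Then $S^i(z)=S^i(x)$ for $i<j$, $z_j-x_j=s$, and $z_i=x_i$ for $i>j$. Therefore
\begin{equation*}
s\,\big(S^j(z)-S^j(x)\big)=\langle S(z)-S(x),z-x\rangle\geq s^2/\lambda .
\end{equation*}
So $S$ is a composition of $n$ maps from Lemma~\ref{lem:fiber} at the level $\poly$, and Lemma~\ref{lem:calc} applies.
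\end{proof}

\subsection{Approximation of the optimal transport map}

\begin{assumption}\label{ass:mu}
The density $\rho_\mu$ belongs to $L^q(\R^n)$ for some $q>1$, and $\mu$ has finite moments of every order.
\end{assumption}

Under this assumption, Markov's inequality gives $\mu(\R^n\setminus G_R)\leq CR^{-s}$ with $s=\min\{1,q-1\}$. Consequently there exists $\theta\in(0,1]$ such that
\begin{equation}\label{eq:theta}
\Xi(t)\leq Ct^\theta\qquad\text{for all }t\geq0 .
\end{equation}
If $\rho_\mu$ is bounded and compactly supported, we can take $\theta=1$.

\begin{corollary}\label{cor:appr}
Under Assumptions~\ref{ass:F} and~\ref{ass:mu} there exists $C$, depending only on $F$ and $\mu$, with the following property. If $0<\e\leq1/2$, $\nu\in\Prob(B_{1/\e})$, and $T$ is the optimal map from $\mu$ to $\nu$, then some $u\in\U$ satisfies
\begin{equation*}
\|u\|\leq C\log\tfrac1\e,\qquad\|\Phi_u-T\|_{L^2_\mu}\leq\e .
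\end{equation*}
\end{corollary}

\begin{proof}
Let $S:=T*\zeta_\eta+\eta\,\Id$. By Lemma~\ref{lem:OT}(a) and \eqref{eq:theta}, $\|S-T\|_{L^2_\mu}\leq C\eta^{\theta/2}/\e+C\eta$. This is at most $\e/2$ for $\eta=\e^a$ with $a$ large. The map $S$ is $\eta$-strongly monotone, with $\Lip(S)\leq C/(\e\eta)$ and $|S(0)|\leq1/\e$. So it satisfies \eqref{eq:mono} with $\lambda=\e^{-a'}$, for every large $a'$.

Let $u$ be given by Theorem~\ref{thm:mono}. By \eqref{eq:gronwall} there exists $b$, depending only on $F$, such that for $|x|>\lambda$
\begin{equation*}
|\Phi_u(x)-S(x)|\leq\lambda^b(1+|x|)\leq\lambda^{-1}(1+|x|)^{b+2}.
\end{equation*}
The last bound holds on $B_\lambda$ too. As $\mu$ has finite moments, $\|\Phi_u-S\|_{L^2_\mu}\leq C/\lambda$, which is at most $\e/2$ if $a'$ is large.
\end{proof}

\section{Optimal control problems and convergence rates}\label{sec:rates}

Let $\mu_N\in\Prob_2(\R^n)$, let $\nu_N$ have compact support, and let $\gamma_N\in\Adm(\mu_N,\nu_N)$. For $M\in\NN\cup\{\infty\}$ we consider
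\begin{equation}\label{eq:F}
\F^{N,\beta}_M(u):=\int_{\R^n\times\R^n}|\Phi^M_u(x)-y|^2\,d\gamma_N(x,y)+\frac\beta2\|u\|^2 .
\end{equation}
For $M=\infty$ and $\gamma_N$ optimal, this is the functional $\F^{N,\beta}$ in \eqref{eq:intro_F}. For finite $M$ the minimizers are constant on each $I_l$, so \eqref{eq:F} is the finite-dimensional problem treated numerically in \cite[Section~4]{SF}.

Minimizers exist by the direct method, as in \cite[Proposition~3.2]{SF}. Indeed, along a weakly convergent sequence of controls, the trajectories from a given point are equibounded and equicontinuous. By linearity in the control, their only limit point is the trajectory of the limit control. Thus $\Phi_u(x)$, like $\Phi_u^M(x)$, is sequentially weakly continuous in $u$, and Fatou's lemma gives lower semicontinuity.

We denote by $T_N$ the optimal map from $\mu$ to $\nu_N$, and we collect the discretization errors in
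\begin{equation*}
\delta:=W_2(\mu_N,\mu)+\gap(\gamma_N)+\frac1M .
\end{equation*}

\subsection{Comparison with the continuous problem}
This subsection uses neither Assumption~\ref{ass:F} nor Assumption~\ref{ass:mu}. Set
\begin{equation*}
E_N(u):=\Big(\int|\Phi_u^M(x)-y|^2\,d\gamma_N\Big)^{1/2},\qquad E(u):=\|\Phi_u-T_N\|_{L^2_\mu}.
\end{equation*}

\begin{lemma}\label{lem:comp}
Let $\nu_N\in\Prob(B_r)$ with $r\geq1$, and let $\delta\leq1$. There exist random vectors $X\sim\mu$ and $(X',Y)\sim\gamma_N$ such that
\begin{equation}\label{eq:coupling}
\|X-X'\|_2=W_2(\mu_N,\mu),\qquad\|Y-T_N(X)\|_2\leq Cr\,\Xi\big(\sqrt{2r\delta}\big)^{1/2}.
\end{equation}
Moreover, with $C$ depending only on $\mu$, every $u\in\U$ satisfies
\begin{equation}\label{eq:comp}
|E_N(u)-E(u)|\leq Ce^{3L\|u\|}\delta+Cr\,\Xi\big(\sqrt{2r\delta}\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
We obtain $(X,X',Y)$ by gluing an optimal coupling of $\mu$ and $\mu_N$ to $\gamma_N$. The law of $(X',T_N(X))$ belongs to $\Adm(\mu_N,\nu_N)$, so $\E\langle X',T_N(X)-Y\rangle\leq\gap(\gamma_N)$. The gap of the law of $(X,Y)$ is therefore
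\begin{equation*}
\E\langle X,T_N(X)-Y\rangle\leq\gap(\gamma_N)+2r\,\E|X-X'|\leq2r\delta,
\end{equation*}
and Lemma~\ref{lem:OT}(b) gives \eqref{eq:coupling}. By the triangle inequality, $|E_N(u)-E(u)|$ is at most
\begin{equation*}
\|\Phi_u^M(X')-\Phi_u(X')\|_2+\|\Phi_u(X')-\Phi_u(X)\|_2+\|Y-T_N(X)\|_2 .
\end{equation*}
We bound these terms by Lemma~\ref{lem:euler}, \eqref{eq:gronwall} and \eqref{eq:coupling}, respectively.
\end{proof}

In the setting of \cite[Theorem~3.6]{SF}, Lemmas~\ref{lem:comp} and~\ref{lem:OT}(c) show that $\F^{N,\beta}\to\F^{\infty,\beta}$ uniformly on bounded subsets of $\U$, with an explicit modulus. They also allow $\beta$ to vanish slowly. We recall from \cite[Theorem~5.1]{AS2} (see \cite[Theorem~2.1]{SF}) that smooth fields with the Lie algebra strong approximating property satisfy the hypothesis on $F$ in the next statement.

\begin{proposition}\label{prop:joint}
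Suppose that every smooth diffeomorphism of $\R^n$ isotopic to the identity can be approximated by flows of \eqref{eq:sys}, uniformly on compact sets. Let $\mu,\nu,\mu_N,\nu_N\in\Prob(B_r)$, with $\mu$ absolutely continuous, and let $\gamma_N$ be optimal. Assume that $\nu_N\to\nu$ weakly, that $\beta_N\to0$, and that $W_2(\mu_N,\mu)\leq\exp(-c/\sqrt{\beta_N})$ for some $c>0$. If $\hat u_N$ minimizes $\F^{N,\beta_N}$, then $\Phi_{\hat u_N}\to T$ in $L^2_\mu$.
\end{proposition}

\begin{proof}
The map $S=T*\zeta_\eta+\eta\,\Id$ is smooth and strongly monotone, so $(1-t)\Id+tS$ is a smooth path of diffeomorphisms. By the hypothesis and Lemma~\ref{lem:OT}(a), $\inf_u\|\Phi_u-T\|_{L^2_\mu}=0$. Lemmas~\ref{lem:comp} and~\ref{lem:OT}(c) give
\begin{equation}\label{eq:joint}
\big|E_N(u)-\|\Phi_u-T\|_{L^2_\mu}\big|\leq C\exp\big(3L\|u\|-c/\sqrt{\beta_N}\big)+o(1),
\end{equation}
where the term $o(1)$ does not depend on $u$. Testing with fixed controls, we find that $\min\F^{N,\beta_N}\to0$. Hence $E_N(\hat u_N)\to0$ and $\sqrt{\beta_N}\,\|\hat u_N\|\to0$, and we conclude by \eqref{eq:joint} with $u=\hat u_N$.
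\end{proof}

\subsection{The main result}
Under our two assumptions, the exponential requirement of Proposition~\ref{prop:joint} becomes polynomial, and the convergence has a rate.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:F} and~\ref{ass:mu} there exist $A,C\geq1$, depending only on $F$ and $\mu$, with the following property. Let $0<\beta\leq1/2$, $\mu_N\in\Prob_2(\R^n)$, $\nu_N\in\Prob(B_{1/\beta})$, $\gamma_N\in\Adm(\mu_N,\nu_N)$ and $M\in\NN\cup\{\infty\}$ satisfy
\begin{equation}\label{eq:cond}
W_2(\mu_N,\mu)+\gap(\gamma_N)+\frac1M\leq\beta^A .
\end{equation}
Then every minimizer $\hat u$ of $\F_M^{N,\beta}$ satisfies
\begin{equation}\label{eq:main1}
\F_M^{N,\beta}(\hat u)\leq C\beta\log^2\tfrac1\beta,\qquad\|\hat u\|\leq C\log\tfrac1\beta,
\end{equation}
and
\begin{equation}\label{eq:main2}
\|\Phi_{\hat u}-T_N\|_{L^2_\mu}+\|\Phi^M_{\hat u}-T_N\|_{L^2_\mu}\leq C\sqrt\beta\,\log\tfrac1\beta ,
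\end{equation}
where $T_N$ is the optimal map from $\mu$ to $\nu_N$.
\end{theorem}

\begin{proof}
Put $\Lambda:=\log\frac1\beta\geq\log2$. Corollary~\ref{cor:appr}, applied to $\nu_N$ with $\e=\beta$, gives a control $u^*$ with $\|u^*\|\leq C_1\Lambda$ and $E(u^*)\leq\beta$. The constant $C_1$ depends only on $F$ and $\mu$. Let $C_2:=C_1+3$. By \eqref{eq:comp} with $r=1/\beta$, together with \eqref{eq:theta} and \eqref{eq:cond}, every $u$ with $\|u\|\leq C_2\Lambda$ satisfies
\begin{equation}\label{eq:close}
|E_N(u)-E(u)|\leq C\beta^{A-3LC_2}+C\beta^{(A-1)\theta/4-1}\leq\beta,
\end{equation}
once $A$ is fixed large enough. In particular $E_N(u^*)\leq2\beta$. Since $8\beta\leq4\leq9\Lambda^2$, minimality gives
\begin{equation*}
E_N(\hat u)^2+\frac\beta2\|\hat u\|^2\leq4\beta^2+\frac\beta2C_1^2\Lambda^2\leq\frac\beta2C_2^2\Lambda^2 .
\end{equation*}
This proves \eqref{eq:main1}, with $\|\hat u\|\leq C_2\Lambda$. Hence \eqref{eq:close} applies to $\hat u$ as well, and $E(\hat u)\leq C_2\sqrt\beta\,\Lambda+\beta$. Finally, Lemma~\ref{lem:euler} gives $\|\Phi^M_{\hat u}-\Phi_{\hat u}\|_{L^2_\mu}\leq C\beta^{A-3LC_2}\leq C\beta$.
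\end{proof}

The trained flow thus inherits every $L^2_\mu$ error bound that is available for $T_N$.

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, let $\nu\in\Prob_2(\R^n)$, let $T=\nabla\varphi$ be the optimal map from $\mu$ to $\nu$, and put $\Delta:=W_2(\nu_N,\nu)$ and $\e_\beta:=C\sqrt\beta\log\frac1\beta$.
\begin{itemize}
\item[(a)] We have $W_2(\Phi_{\hat u\,\#}\mu,\nu)\leq\Delta+\e_\beta$. Moreover, $\Phi_{\hat u}\to T$ in $L^2_\mu$ along any sequence of such data with $\beta\to0$ and $\Delta\to0$.
\item[(b)] If $\nu$ has compact support and $\Delta\leq1$, then $\|\Phi_{\hat u}-T\|_{L^2_\mu}\leq C'\Delta^{\theta/4}+\e_\beta$, where $\theta$ is as in \eqref{eq:theta} and $C'$ depends only on $\mu$ and $\supp(\nu)$.
\item[(c)] Suppose that $\nu$ and $\nu_N$ are concentrated on a bounded open convex set on which $\varphi^*$ is of class $C^2$, with $l^{-1}\Id\leq\nabla^2\varphi^*\leq l\,\Id$. Then $\|\Phi_{\hat u}-T\|_{L^2_\mu}\leq l\Delta+\e_\beta$.
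\end{itemize}
\end{corollary}

\begin{proof}
The inequality in (a) follows from \eqref{eq:main2} and $T_{N\,\#}\mu=\nu_N$. If $\Delta\to0$, then $T_N\to T$ in $\mu$-measure \cite[Corollary~5.23]{V}. The $L^2_\mu$-norms converge too, so $T_N\to T$ in $L^2_\mu$. Part (b) follows from Lemma~\ref{lem:OT}(c) and \eqref{eq:theta}.

For (c) we recall the argument of \cite{MBNW}. For $\mu$-a.e.\ $x$ we have $x=\nabla\varphi^*(T(x))$, so $\mathcal D(x,y)$ in \eqref{eq:fenchel} is the first-order Taylor remainder of $\varphi^*$ at $T(x)$. For $y$ in the convex set it lies between $\frac1{2l}|y-T(x)|^2$ and $\frac l2|y-T(x)|^2$. The coupling $(\Id,T_N)_\#\mu$ minimizes $\int\mathcal D\,d\gamma$ over $\Adm(\mu,\nu_N)$, and gluing provides a competitor with $\int|y-T(x)|^2\,d\gamma=\Delta^2$. Hence $\|T_N-T\|_{L^2_\mu}\leq l\Delta$.
\end{proof}

\begin{remark}
By Caffarelli's regularity theorem \cite{Ca}, the condition on $\varphi^*$ in (c) holds for the smooth measures considered in \cite[Proposition~2.2]{SF}. For $\beta\leq\Delta^3$ the error in the map is then of order $W_2(\nu_N,\nu)$, which is the order of the error in the data.
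\end{remark}

\begin{remark}
Condition \eqref{eq:cond} does not involve $W_2(\nu_N,\nu)$. When $\mu$ is known, as is usual for normalizing flows, it restricts only quantities chosen by the user. Projecting $\mu$ onto a fine grid in a large ball meets it with a number of atoms and of layers that is polynomial in $1/\beta$. The degree of the polynomial depends on the dimension, and we have not tried to optimize $A$.
\end{remark}

\subsection{Optimality of the rates}
For compactly supported $\nu$ and small $\beta$, Theorem~\ref{thm:main} applies to $\F^{\infty,\beta}$: take $\mu_N=\mu$, $\nu_N=\nu$, $\gamma_N$ optimal and $M=\infty$. It is already sharp in this case.

\begin{proposition}\label{prop:lower}
Let $F_1,\ldots,F_k$ be arbitrary Lipschitz fields. Let $\mu$ be concentrated on an open convex set on which $\rho_\mu$ is locally bounded away from zero, and let $\supp(\nu)$ be compact and disconnected. Then there exists $c>0$ such that
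\begin{equation*}
\|\Phi_u-T\|_{L^2_\mu}^2\geq c\,e^{-L\|u\|},\qquad\min_\U\F^{\infty,\beta}\geq c\,\beta\log^2\tfrac1\beta
\end{equation*}
for every $u\in\U$ and every $\beta\in(0,1/2]$.
\end{proposition}

\begin{proof}
Split $\supp(\nu)$ into disjoint nonempty compact sets $K_0$ and $K_1$; both have positive $\nu$-measure. Choose $d>0$ and a Lipschitz function $g:\R^n\to[0,1]$ equal to $i$ on the open $d$-neighborhood of $K_i$, for $i=0,1$. There is a bounded open convex set $\Omega$, on which $\rho_\mu\geq c$, such that both $H:=\Omega\cap T^{-1}(K_1)$ and $\Omega\setminus H$ have positive Lebesgue measure.

Let $f:=g\circ\Phi_u$ and $Z:=\{x\in\Omega:|\Phi_u(x)-T(x)|\geq d\}$. By Chebyshev's inequality, $|Z|\leq C\|\Phi_u-T\|^2_{L^2_\mu}$. Almost everywhere on $\Omega\setminus Z$ we have $f=\mathbf 1_H$ and $\nabla f=0$. If $\bar f$ is the mean of $f$ on $\Omega$, the Poincar\'e inequality and \eqref{eq:gronwall} give
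\begin{equation*}
\min\{|H|,|\Omega\setminus H|\}\leq\|\mathbf 1_H-\bar f\|_{L^1(\Omega)}\leq|Z|+C\|\nabla f\|_{L^1(\Omega)}\leq Ce^{L\|u\|}|Z| .
\end{equation*}
This proves the first inequality. For the second, either $\|u\|\geq\frac1{2L}\log\frac1\beta$, or $\|\Phi_u-T\|^2_{L^2_\mu}\geq c\sqrt\beta\geq c'\beta\log^2\frac1\beta$.
\end{proof}

\begin{remark}
Suppose that Assumptions~\ref{ass:F} and~\ref{ass:mu} hold as well; for example, let $\mu$ be Gaussian and let $\nu$ have two atoms. Then the logarithm in Corollary~\ref{cor:appr} is necessary, and both bounds in \eqref{eq:main1} give the exact order as $\beta\to0$. As for \eqref{eq:main2}, let $V(\beta):=\beta^{-1}\min\F^{\infty,\beta}$, and let $\kappa$ be as in \eqref{eq:intro_SF}. Using the minimizers for $\beta$ as competitors for $\beta/2$ and for $2\beta$, we get
\begin{equation*}
V(\beta/2)-V(\beta)\leq\kappa(\beta)/\beta\leq2\big(V(\beta)-V(2\beta)\big).
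\end{equation*}
Summing over $\beta=2^{-j}$ gives $cm^2\leq\sum_{j=1}^m2^j\kappa(2^{-j})\leq Cm^2$ for large $m$. Hence $\kappa(\beta)$ is not $o(\beta\log\frac1\beta)$, and \eqref{eq:main2} is sharp up to a factor $(\log\frac1\beta)^{1/2}$.
\end{remark}

\subsection{Uniform convergence}
For $p\geq2$ and an optimal coupling $\gamma_N$, consider
\begin{equation*}
\mathcal G^{N,\beta}_p(u):=\int_{\R^n\times\R^n}|\Phi_u(x)-y|^p\,d\gamma_N(x,y)+\frac\beta2\|u\|^2 .
\end{equation*}
This functional belongs to the class studied in \cite[Section~3]{SF}. The measures in the next result include those of \cite[Proposition~2.2]{SF}, for which $T$ is smooth up to the boundary.

\begin{theorem}\label{thm:unif}
Let Assumption~\ref{ass:F} hold, and let $r\geq1$. Let $\mu$ be concentrated on an open convex set $\Omega\subset B_r$, with density bounded above and away from zero on $\Omega$. Let $\nu\in\Prob(B_r)$ be such that $T$ is $\alpha$-H\"older continuous on $\Omega$, with $0<\alpha\leq1$. Then there exist $p_0,A,C$ with the following property. If $p\geq p_0$, $0<\beta\leq2^{-p}$, and $\mu_N,\nu_N\in\Prob(B_r)$ satisfy $W_2(\mu_N,\mu)+W_2(\nu_N,\nu)\leq\beta^A$, then every minimizer $\hat u$ of $\mathcal G_p^{N,\beta}$ satisfies
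\begin{equation*}
\sup_\Omega|\Phi_{\hat u}-T|\leq C\beta^{1/(2p)} .
\end{equation*}
\end{theorem}

\begin{proof}
Put $\e:=\beta^{1/p}\leq1/2$ and $\Lambda:=\log\frac1\e$. No constant below depends on $p\geq2$.

\noindent\textbf{Step 1.} Let $x_0+B_d\subset\Omega$. For $0<\eta<1$ define
\begin{equation*}
S(x):=(T*\zeta_{\eta d})\big((1-\eta)x+\eta x_0\big)+\eta x .
\end{equation*}
This map satisfies \eqref{eq:mono} for every $\lambda\geq C/\eta$. If $x\in\Omega$, then by convexity the convolution involves only points of $\Omega$, so $|S-T|\leq C\eta^\alpha$ on $\Omega$. Taking for $\eta$ a large power of $\e$, Theorem~\ref{thm:mono} gives a control $u^*$ with $\|u^*\|\leq C_1\Lambda$ and $\sup_\Omega|\Phi_{u^*}-T|\leq\e/2$. Let $C_2:=C_1+3$.

\noindent\textbf{Step 2.} Let $X,X',Y$ be as in Lemma~\ref{lem:comp}. Since $\theta=1$, that lemma and Lemma~\ref{lem:OT}(c) bound the $L^2$-norms of $X-X'$ and $Y-T(X)$ by $C\beta^{A/4}$. Both vectors are bounded by $2r$, so their $L^p$-norms are at most $C\beta^{A/(2p)}=C\e^{A/2}$. By \eqref{eq:gronwall}, for $A$ large and $\|u\|\leq C_2\Lambda$,
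\begin{equation*}
\Big|\,\|\Phi_u(X')-Y\|_p-\|\Phi_u-T\|_{L^p_\mu}\Big|\leq C\e^{A/2-LC_2}\leq\e/2 .
\end{equation*}
Thus $\mathcal G_p^{N,\beta}(\hat u)\leq\mathcal G_p^{N,\beta}(u^*)\leq\e^p+\frac\beta2C_1^2\Lambda^2\leq\frac\beta2C_2^2\Lambda^2$. It follows that $\|\hat u\|\leq C_2\Lambda$, and then that
\begin{equation*}
\|\Phi_{\hat u}-T\|_{L^p_\mu}\leq\e(C_2\Lambda)^{2/p}+\e/2\leq2C_2\e\Lambda .
\end{equation*}

\noindent\textbf{Step 3.} Let $b:=LC_2$, $t:=\e^{(b+1)/\alpha}$ and $f:=\Phi_{\hat u}-T$. Since $\Lip(\Phi_{\hat u})\leq\e^{-b}$, we have $|f(x)-f(z)|\leq C\e$ whenever $x,z\in\Omega$ and $|x-z|\leq t$. By convexity of $\Omega$ and the lower bound on the density, $\mu(x+B_t)\geq ct^n$ for every $x\in\Omega$. Averaging over this ball, we obtain
\begin{equation*}
|f(x)|\leq C\e+(ct^n)^{-1/p}\|f\|_{L^p_\mu}\leq C\Lambda\,\e^{1-n(b+1)/(\alpha p)} .
\end{equation*}
For $p\geq p_0:=4n(b+1)/\alpha$, the right-hand side is at most $C\Lambda\e^{3/4}\leq C\sqrt\e$.
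\end{proof}

\section*{Conclusions}
With the affine fields and one fixed neuron, a linear-control system approximates optimal transport maps with controls whose norm is logarithmic in the accuracy (Corollary~\ref{cor:appr}). This turns the $\Gamma$-convergence theorem of \cite{SF} into an error estimate for the trained flows, valid for irregular targets and for discretizations of polynomial size (Theorem~\ref{thm:main}). The orders of the minimum value and of the norm of the optimal controls are exact (Proposition~\ref{prop:lower}), and a higher power in the fitting cost yields uniform convergence (Theorem~\ref{thm:unif}). We have not determined the best exponent $A$ in \eqref{eq:cond}. Our results concern global minimizers, and they do not address the convergence of algorithms for finding them.

\appendix
\section{Proofs of Section~\ref{sec:prel}}\label{app:prel}

\begin{proof}[Proof of Lemma~\ref{lem:OT}]
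At a point $x$ where $\varphi$ is differentiable, put
\begin{equation*}
g_x(h):=\varphi(x+h)-\varphi(x)-\langle T(x),h\rangle,\qquad\omega_t(x):=\sup_{|h|\leq t}g_x(h).
\end{equation*}
The function $g_x$ is convex and nonnegative. By Jensen's inequality on the balls $h+B_t$, the number $\omega_t(x)$ is at most $2^n$ times the mean of $g_x$ over $B_{2t}$. That mean is half the mean over $h\in B_{2t}$ of $\varphi(x+h)+\varphi(x-h)-2\varphi(x)\geq0$. Let $\chi\geq0$ be a $1/R$-Lipschitz function equal to $1$ on $B_R$ and to $0$ outside $B_{2R}$. Then
\begin{multline*}
\int\chi(x)\big[\varphi(x+h)+\varphi(x-h)-2\varphi(x)\big]\,dx\\
=\int\big[\chi(x)-\chi(x+h)\big]\big[\varphi(x+h)-\varphi(x)\big]\,dx\leq r|h|^2\|\nabla\chi\|_{L^1}.
\end{multline*}
Since $\|\nabla\chi\|_{L^1}\leq CR^{n-1}$ and $\rho_\mu\leq R$ on $G_R$, we deduce that
\begin{equation}\label{eq:omega}
\int_{G_R}\omega_t\,d\mu\leq CrR^nt^2 .
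\end{equation}
The integrands in (a) and (b) are at most $4r^2$. So the points $x\notin G_R$ contribute at most $4r^2\mu(\R^n\setminus G_R)$, and it remains to estimate the contribution of $G_R$.

(a) Let $|h|\leq\eta$ be such that $\varphi$ is differentiable at $x+h$. Moving from $h$ a distance $\eta$ in the direction of $\nabla g_x(h)=T(x+h)-T(x)$, convexity gives $\eta|T(x+h)-T(x)|\leq\omega_{2\eta}(x)$. Hence $|T*\zeta_\eta-T|^2\leq2r\,\omega_{2\eta}/\eta$. By \eqref{eq:omega}, the integral over $G_R$ is at most $Cr^2R^n\eta$.

(b) Let $h$ have length $t$ and the direction of $y-T(x)$. From $\varphi^*(y)\geq\langle x+h,y\rangle-\varphi(x+h)$ we get $t|y-T(x)|\leq\mathcal D(x,y)+\omega_t(x)$. By \eqref{eq:omega},
\begin{equation*}
\int_{G_R\times B_r}|y-T(x)|^2\,d\gamma\leq2r\big(\gap(\gamma)/t+CrR^nt\big).
\end{equation*}
We take $t=\sqrt{\gap(\gamma)}$, or let $t\to0$ if the gap vanishes.

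(c) We use the coupling of \cite[Lemma~8]{WW}. By gluing, there exist $X,X'\sim\mu$ with $\|T(X)-T'(X')\|_2=\Delta$. Optimality of $T'$ gives $\E\langle X-X',T'(X')\rangle\leq0$. The law of $(X',T(X))$ belongs to $\Adm(\mu,\nu)$, and its gap is
\begin{equation*}
\E\langle X-X',T(X)\rangle\leq\E\langle X-X',T(X)-T'(X')\rangle\leq2m\Delta .
\end{equation*}
Part (b) now bounds $\|T(X)-T(X')\|_2$, and the triangle inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
Let $x(\cdot)$ be the trajectory from $x$, let $h_l:=\int_{I_l}|u|\,dt$ and $K:=e^{L\|u\|}(1+|x|)$. By Gr\"onwall's inequality $1+|x(t)|\leq K$, so $x(\cdot)$ moves by at most $LKh_l$ during $I_l$. Thus $d_l:=|z_l-x(l/M)|$ satisfies
\begin{equation*}
d_l\leq(1+Lh_l)d_{l-1}+L^2Kh_l^2 .
\end{equation*}
Since $\sum_lh_l\leq\|u\|$ and $\sum_lh_l^2\leq\|u\|^2/M$, we get $d_M\leq e^{L\|u\|}L^2\|u\|^2K/M$. It remains to use $s^2\leq e^s$ for $s\geq0$.
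\end{proof}

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

\noindent\textbf{Step 1.} Since $\sigma$ is continuous and not affine, there exists $d>0$ such that
\begin{equation*}
f(s):=\sigma(s+d)-2\sigma(s)+\sigma(s-d)
\end{equation*}
is not identically zero. The function $f$ is bounded and Lipschitz, and it has the bounded primitive $s\mapsto\int_{s-d}^s(\sigma(t+d)-\sigma(t))\,dt$. For $0<r<R$ consider the truncated Hilbert transform
\begin{equation*}
H_{r,R}f(b):=\int_r^R\frac{f(b+t)-f(b-t)}{t}\,dt .
\end{equation*}
The Lipschitz bound gives $|H_{r,R}f|\leq CR$, and an integration by parts gives $|H_{r,R}f|\leq C/r$. Hence $H_{r,R}f$ has a uniform limit $Hf$ as $r\to0$ and $R\to\infty$, and
\begin{equation}\label{eq:H}
|H_{r,R}f-Hf|\leq C\min\{1,\ r+1/R\}.
\end{equation}

We claim that $Hf\not\equiv0$. Let $\psi$ be a Schwartz function whose Fourier transform has compact support in $\R\setminus\{0\}$. It has a Schwartz primitive, so the two bounds above hold for $\psi$ in the $L^1$-norm, and $H_{r,R}\psi\to H\psi$ in $L^1$. By Fubini's theorem, $\int f\,H_{r,R}\psi=-\int\psi\,H_{r,R}f$. If $Hf\equiv0$, it follows that $\int f\,H\psi=0$. But $H$ acts on such functions as the Fourier multiplier $i\pi\,\sgn$, so it maps their class onto itself. The Fourier transform of $f$ would then be supported at the origin. Thus $f$ would be a polynomial with a bounded primitive, that is, $f\equiv0$. This proves the claim, and we fix $b$ with $Hf(b)\neq0$.

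\noindent\textbf{Step 2.} For $R\geq2$ set
\begin{equation*}
\Sigma_R(s):=\frac1{Hf(b)}\int_{1/R}^R\big[f(b+ts)-f(b-ts)\big]\frac{dt}t .
\end{equation*}
For $s\neq0$ this equals $\sgn(s)\,H_{|s|/R,\,R|s|}f(b)/Hf(b)$. Using \eqref{eq:H}, and splitting the integral at $|s|=R^{-1/2}$, we get
\begin{equation*}
\int_{-2\lambda}^{2\lambda}|\Sigma_R(s)-\sgn(s)|\,ds\leq C\lambda^2R^{-1/2}.
\end{equation*}
For $|s|\leq\lambda$ and $c_0:=(h(\lambda)+h(-\lambda))/2$, we have
\begin{equation*}
h(s)=c_0+\frac12\int_{-\lambda}^\lambda h'(z)\,\sgn(s-z)\,dz .
\end{equation*}
Replacing $\sgn$ by $\Sigma_R$ causes an error of at most $C\lambda^3R^{-1/2}$. This is at most $1/(2\lambda)$ when $R$ is a large enough power of $\lambda$.

After the replacement, we have $c_0$ plus the integral of
\begin{equation*}
f(b+t(s-z))-f(b-t(s-z))
\end{equation*}
over $(z,t)\in[-\lambda,\lambda]\times[1/R,R]$, against a signed measure that does not depend on $s$ and has total variation $\poly$. The integrand is $\poly$-Lipschitz in $(z,t)$, uniformly in $|s|\leq\lambda$. We partition the rectangle into $\poly$ cells of diameter at most $\lambda^{-a}$, and move the mass of each cell to one of its points. For $a$ large, this causes a further error of at most $1/(2\lambda)$. Writing $f$ in terms of $\sigma$, we obtain a finite sum of the required form.\qed

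\end{document}
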